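\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\est}{\hat{\theta}}
\newcommand{\ddt}{\frac{d}{dt}}
\DeclareMathOperator{\Var}{Var}

\title{Global Practical Stability of RMSprop Extremum Seeking Control with One Small Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremum Seeking Control (ESC) minimizes an unknown cost function from measurements of its value. The RMSprop ESC (RMSpESC) is known to be semiglobally practically stable with respect to two nested small parameters, the dither amplitude $a$ and the inverse dither rate $\omega^{-1}$. We strengthen this result in two ways without changing the algorithm. First, for odd periodic demodulation signals, the two parameters can be replaced by the single parameter $a+1/(a\omega)$, which is also the exact order of the final error at a nondegenerate minimum of nonzero cost. Second, for sinusoidal dithers, practical stability is global on a class of possibly nonconvex costs of subcubic growth. The class includes all positive definite quadratics, on which the gradient-based ESC has finite escape times. The growth exponent three cannot be increased.
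\end{abstract}

\section{Introduction}

Extremum Seeking Control (ESC) perturbs the input of an unknown cost function with a dither and demodulates the output to find a descent direction. Its basic form, the Gradient-based ESC (GESC), has local \cite{krstic} and semiglobal \cite{tan} practical stability guarantees. A semiglobal guarantee ties the tuning to the distance between the initial guess and the minimizer, which the designer does not know. For the GESC this restriction is real, since trajectories that start far away can escape in finite time even on a quadratic cost.

The RMSprop ESC (RMSpESC) of McNamee and Nili Ahmadabadi \cite{source} divides each component of the gradient estimate by a running estimate of its magnitude. Their main theorem gives semiglobal practical stability with respect to $(a,\omega^{-1})$: the amplitude is chosen small, and then the rate is chosen above an unspecified threshold depending on the amplitude. The general result of \cite{modelbased} has the same form. Later work gives global stability of RMSprop with exact gradients \cite{wang,dimitrieski}, and local practical stability of Lie bracket versions of RMSprop \cite{grushkovskaya}.

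Global results are available for other ESCs. They assume a globally Lipschitz cost \cite{mimmo}, or they assume a globally Lipschitz gradient and use a state-dependent dither amplitude \cite{lauand} or Lie bracket vector fields of at most linear growth \cite{abdelgalil}. The RMSpESC has a constant dither amplitude, and its vector field grows as fast as the cost. As for tuning, Lie bracket schemes use the particular relation $a\propto\omega^{-1/2}$ \cite{durr}, and quantitative bounds for the GESC are derived in \cite{pan}.

\textit{Main Contribution}: We prove that the unmodified RMSpESC is \emph{globally} practically stable under a symmetry condition on the demodulation signal and a condition on the cost at infinity. Neither convexity nor a globally Lipschitz gradient is required, and counterexamples show that neither condition can be dropped. For every cost considered in \cite{source} and odd periodic demodulation, we also reduce the two nested small parameters to the single parameter $a+1/(a\omega)$, and show that this parameter must be small when the minimal cost is nonzero.

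\textit{Notation}: The Euclidean norm is $\|\cdot\|$, the closed ball with center $c$ and radius $r$ is $\B^c_r$, and $\B_r=\B_r^0$. Total variation is written $\Var$. Both $f\lesssim h$ and $f=O(h)$ denote a bound by $Ch$. Unless stated otherwise, the positive constants $C,c$ depend on the cost, the signal shapes and the fixed gains, but not on $a$, $\omega$, time or the solution.

\section{Problem Statement}

The sensor output is $y=J(\theta)$ with $J:\R^n\to\R$. The applied parameter is $\theta=\est+ap(\omega t)$, where $\est$ estimates the minimizer and $p$ is the dither signal. A demodulation signal $m$ gives the gradient estimate
\begin{equation}
w=a^{-1}m(\omega t)\,J\big(\est+ap(\omega t)\big).
\end{equation}

\begin{asmp}\label{a:signals}
The signals $p,m:\R\to\R^n$ are continuous and almost periodic, and $\|p\|\le1$. Each $m_i$ is periodic with zero mean. If $M$ is the zero-mean primitive of $m$, then $mp^\top-I$ and $Mm^\top$ have bounded primitives.
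\end{asmp}

This is narrower than the signal class of \cite{source}, but it contains the traditional choice
\begin{equation}\label{e:sin}
p_i(\tau)=d_i\sin(\omega_i'\tau),\qquad m_i(\tau)=(2/d_i)\sin(\omega_i'\tau)
\end{equation}
for all distinct rates $\omega_i'>0$. We call $m$ \emph{reversible} if it is odd and its components have a common period. This holds in \eqref{e:sin} when the rates are commensurate. The next assumption collects those made on the cost in \cite{source}.

\begin{asmp}\label{a:cost}
The cost $J$ is continuously differentiable and radially unbounded, and its minimizer $\theta^*$ is its only stationary point.
\end{asmp}

We translate so that $\theta^*=0$. The value $J^*=J(0)$ is left arbitrary, because adding a constant to $J$ changes the trajectories. Two more assumptions are used only for the global results.

\begin{asmp}\label{a:half}
For each $i$ there is $T_i>0$ such that $m_i(\tau+T_i)=-m_i(\tau)$ for all $\tau$.
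\end{asmp}

\begin{asmp}\label{a:growth}
As $\|\theta\|\to\infty$,
\begin{equation}
\Omega(\theta):=\max_{\|h\|\le1}\|\nabla J(\theta+h)-\nabla J(\theta)\|
=o\left(\frac{\|\nabla J(\theta)\|}{\sqrt{1+\|\nabla J(\theta)\|}}\right).
\end{equation}
\end{asmp}

The signals \eqref{e:sin} always satisfy Assumption~\ref{a:half}. Assumption~\ref{a:growth} holds if $\nabla J$ is globally Lipschitz and $\|\nabla J\|\to\infty$. It also holds if $J=\|\theta\|^q$ outside a bounded set and $0<q<3$.

\section{RMSprop Extremum Seeking Control}

The RMSpESC of \cite{source} has the state $x=(\est,v,g)\in\R^{3n}$ and the dynamics
\begin{equation}\label{e:esc}
\ddt\est_i=-\frac{kw_i}{s_i},\qquad
\dot v_i=\omega_v(g_i^2-v_i),\qquad
\dot g_i=\omega_g(w_i-g_i),\qquad s_i=\sqrt{|v_i|+\varepsilon}.
\end{equation}
The gains $k,\varepsilon,\omega_v,\omega_g>0$ are arbitrary and fixed. The vector $v$ estimates squares, and the set $v\ge0$ is forward invariant. Global statements refer to this set. Define
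\begin{equation}
\mu=\frac1{a\omega},\qquad \eta=a+\mu,\qquad
e_\infty=\limsup_{t\to\infty}\big(\|x(t)\|+\|\theta(t)\|\big).
\end{equation}
The Appendix defines semiglobal and global practical uniform asymptotic stability (sGPUAS and GPUAS).

\begin{thm}\label{t:semi}
Let Assumptions~\ref{a:signals} and \ref{a:cost} hold, and let $m$ be reversible.
\begin{enumerate}
\item[(a)] System \eqref{e:esc} is sGPUAS to $(\theta^*,0,0)$ with respect to the single small parameter $\eta$.
\item[(b)] Suppose $J$ is twice continuously differentiable near $\theta^*$ and $\nabla^2J(\theta^*)$ is positive definite. There is $C$ such that, on each bounded set of initial states, $e_\infty\le C\eta$ for all sufficiently small $\eta$.
\item[(c)] If $J^*\ne0$, every forward complete solution has $e_\infty\ge c\min\{1,\eta\}$, for all $a,\omega>0$.
\end{enumerate}
\end{thm}

Thus $a=\omega^{-\alpha}$ is a valid tuning rule for every cost and every $\alpha\in(0,1)$. This includes $\alpha>1/2$, where the ripple of $\est$, which has order $\mu$, is much larger than the dither. Under the hypotheses of (b) and (c), the best final error at a large rate $\omega$ has order exactly $\omega^{-1/2}$. Our main result removes the restriction to bounded sets of initial states.

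\begin{thm}\label{t:global}
Under Assumptions~\ref{a:signals}--\ref{a:growth}, system \eqref{e:esc} is GPUAS to $(\theta^*,0,0)$ with respect to $(a,\omega^{-1})$. If $m$ is reversible, it is GPUAS with respect to the single small parameter $\eta$.
\end{thm}

One tuning therefore gives the desired accuracy from every initial state. The transient bound may depend on that tuning, unlike the bound obtained for the algorithms of \cite{abdelgalil}. There is also a version with fixed amplitude, stated in terms of the \emph{average system}, which is \eqref{e:esc} with $w$ replaced by its time average at frozen $\est$.

\begin{thm}\label{t:fixed}
Let Assumptions~\ref{a:signals}--\ref{a:growth} hold and fix $a>0$. If the average system has a globally asymptotically stable (GAS) equilibrium, then \eqref{e:esc} is GPUAS to this equilibrium with respect to $\omega^{-1}$.
\end{thm}

The average system is shown to be GAS in the proof of \cite[Th~2]{source}, which treats strictly convex scalar costs. That theorem therefore becomes global under Assumption~\ref{a:growth}.

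\section{Semiglobal and Global Practical Stability Proofs}

Replacing $w$ by $\nabla J(\est)$ in \eqref{e:esc} gives the \emph{model-based system}. Under Assumption~\ref{a:cost} it is GAS \cite[proof of Th~1]{source}. On bounded sets we compare \eqref{e:esc} with this system. Far from the minimizer that comparison fails, because the ripple in $g$ dominates the gradient. There we use three other properties:
\begin{itemize}
\item[P1)] The normalization bounds the displacement of $\est$ by the cube root of the input.
\item[P2)] The ripple raises $s_i$ to at least the order of $\mu J$, which keeps the oscillation of $\est$ bounded.
\item[P3)] Under Assumption~\ref{a:half}, the drift caused by the ripple reduces to a momentum term aligned with the gradient, plus a small error.
\end{itemize}

Unless stated otherwise we take $a,\mu\le1$, so that $\omega^{-1}=a\mu\le\mu$. The first lemma splits $w$ into a ripple and an approximate gradient. Its integrations by parts are standard in averaging \cite{sanders}. The reversible case quantifies the classical fact that a periodic vector field which is odd in time has the identity as its period map. Time reversal is used in a different way in \cite{reverse} to cancel a second-order averaging term.

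\begin{lem}\label{l:split}
Let $\I$ be a time interval of length at most one. Let $Y\ge1$, $0<G\lesssim Y$ and $\Omega\ge0$ be numbers. Put $S=1+\mu Y$ and $A=\mu Y/S$, and let $\max\{a,A\}\le\rho\le1$. Suppose that
\begin{enumerate}
\item[(i)] the balls $\B^{\est(t)}_\rho$, $t\in\I$, lie in a convex set on which $|J|\lesssim Y$ and $\|\nabla J\|\lesssim G$, and on each ball $\nabla J$ is within $\Omega$ of its value at the center;
\item[(ii)] $\sup_\I s_i^{-1}+\Var_\I s_i^{-1}\lesssim1/S$ for all $i$.
\end{enumerate}
Then there are an absolutely continuous $\zeta$ and a function $r$ such that, almost everywhere on $\I$,
\begin{equation}\label{e:split}
w=\ddt\big(\mu M(\omega t)J(\est)+\zeta\big)+r,\qquad
\|\zeta\|\lesssim\mu G,\qquad
\|r-\nabla J(\est)\|\lesssim N\Big(\Omega+\frac{AG^2}{Y}\Big).
\end{equation}
Here $N=1$ if $m$ is reversible, and $N=1+A/a$ otherwise.
\end{lem}

\begin{proof}
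The speed of $\est$ is $O(Y/(aS))=O(\omega A)$. Let $\Gamma(t)$ be the mean of $\nabla J$ over $\B_\rho^{\est(t)}$. Then $\|\Gamma-\nabla J(\est)\|\le\Omega$. By the divergence theorem, the derivative of this mean with respect to the center is $O(\Omega/\rho)$, so $\|\dot\Gamma\|\lesssim\omega\Omega$. If $B$ is a bounded primitive of $mp^\top-I$, then
\[
w=a^{-1}mJ(\est)+mp^\top\Gamma+O(\Omega)
=a^{-1}mJ(\est)+\nabla J(\est)+\ddt\frac{B(\omega t)\Gamma}{\omega}+O(\Omega),
\]
and $\|B\Gamma/\omega\|\lesssim\mu G$. It remains to distribute
\[
w_0=a^{-1}mJ(\est)-\ddt\big(\mu MJ(\est)\big)=-\mu M\ddt J(\est)
=\frac{k\mu}{a}\sum_jMm_j\frac{\partial_jJ(\est)\,y}{s_j}
\]
between $\dot\zeta$ and $r$.

In the general case, replace $y$ by $J(\est)$ and $\partial_jJ(\est)$ by $\Gamma_j$. The error is $O(AG^2/Y+A\Omega/a)$. With $B_j$ a bounded primitive of $Mm_j$, the $j$th term becomes
\[
k\mu^2\left[\ddt\frac{B_j\Gamma_jJ(\est)}{s_j}
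-B_j\Gamma_jJ(\est)\ddt\frac1{s_j}
-\frac{B_j}{s_j}\ddt\big(\Gamma_jJ(\est)\big)\right].
\]
By (ii), the first two terms have primitives of size $O(\mu^2GY/S)=O(\mu G)$. The third is bounded by a constant times $\mu^2\omega(\Omega Y+AG^2)/S=(A/a)(\Omega+AG^2/Y)$, as required.

Now let $m$ be odd with period $P$. Divide $\I$ into full periods centered at times $t_c\in(P/\omega)\mathbb Z$ and at most two shorter pieces. On every piece, $\int\|w_0\|\lesssim\mu GA\le\mu G$. On a full period, let the superscripts $\pm$ denote evaluation at $t_c\pm\tau/\omega$, and put $D(\tau)=\est^+-\est^-$ for $0\le\tau\le P/2$. Since $m$ is odd,
\[
D_i'=-k\mu\,m_i(\tau)\Big(\frac{y^+}{s_i^+}-\frac{y^-}{s_i^-}\Big),
\qquad\text{so}\qquad
\|D'\|\lesssim\frac{\mu G}{S}(\|D\|+a)+\mu YV,
\]
where $V$ is the sum of the variations of the $s_i^{-1}$ over this period. We have $D(0)=0$ and $\mu G/S\lesssim1$, so Gr\"onwall's inequality gives $\|D\|\lesssim a\mu G/S+\mu YV$. Pair the times $t_c\pm\tau/\omega$ in the first expression for $w_0$, and use $M(P/2)=M(-P/2)$. Over the period this gives
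\[
\Big\|\int w_0\,dt\Big\|\lesssim\mu G\sup\|D\|\lesssim\frac{AG^2}{\omega Y}+\mu^2GYV .
\]
Hence there is a constant vector $r_0=O(AG^2/Y)$ on each full period with $\|\int(w_0-r_0)\|\lesssim\mu^2GYV$. Put $r_0=0$ on the shorter pieces. The numbers $V$ sum to $O(1/S)$, so $w_0-r_0$ has a primitive of size $O(\mu G)$ on $\I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:semi}]
(a) We treat at the same time a non-reversible $m$ with $\mu\le a$, which is needed for Theorem~\ref{t:global}. Fix a closed ball $\mathcal K\subset\R^{3n}$, and allow constants to depend on it. Let $\varpi$ be the modulus of continuity of $\nabla J$ on a sufficiently large ball. While $x\in\mathcal K$, the derivative $\dot v$ is bounded. Lemma~\ref{l:split} therefore applies on consecutive unit intervals with $Y=G=1$, $\rho=\max\{a,\mu\}$, $\Omega=\varpi(\eta)$ and $N\le2$.

On each full interval, subtract from $\mu MJ(\est)+\zeta$ its affine interpolant between the endpoints. This changes $r$ by $O(\mu)$. On a final shorter interval, subtract its initial value. The pieces now join continuously, and
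\[
w=\dot\Pi+r,\qquad\Pi(t_0)=0,\qquad\|\Pi\|\lesssim\mu,\qquad
\|r-\nabla J(\est)\|\lesssim e:=\varpi(\eta)+\eta .
\]
Put $z_i=\est_i+k\Pi_i/s_i$ and $b=g-\omega_g\Pi$. Then $(z,v,b)=x+O(\mu)$ and
\begin{equation}\label{e:pert}
\dot z_i=-\frac{k\,\partial_iJ(z)}{s_i}+O(e),\qquad
\dot v_i=\omega_v(b_i^2-v_i)+O(e),\qquad
\dot b=\omega_g(\nabla J(z)-b)+O(e).
\end{equation}
This is the model-based system with a disturbance that vanishes as $\eta\to0$.

By Kurzweil's theorem \cite{kurzweil}, a GAS system with a continuous vector field has a smooth, proper, positive definite Lyapunov function with negative definite derivative. Choose one sublevel set containing the initial states and another as small as desired. Let $\mathcal K$ contain the unit neighborhood of the larger one. For small $\eta$, the Lyapunov function decreases along \eqref{e:pert} at a uniform rate between the two levels. Thus $x$ never leaves $\mathcal K$, and $(z,v,b)$ enters the smaller set in uniformly bounded time and stays there. The larger set can be taken small when the initial states are small. This proves sGPUAS.

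(b) By (a), the solution eventually stays in a fixed small ball, on which $\varpi(\eta)\lesssim\eta$. There \eqref{e:pert} gives
\[
\ddt J(z)\le-c\|\nabla J(z)\|^2+C\eta^2\le-c'(J(z)-J^*)+C\eta^2 .
\]
Hence $\limsup\|z\|\lesssim\eta$, and the two filter equations give the same bound for $b$ and $v$.

(c) We have $a\|p(\omega t)\|\le\|\theta\|+\|\est\|$, and $p$ is a nonzero almost periodic function. So $e_\infty\gtrsim a$. Choose $c_*\le1$ with $|J|\ge|J^*|/2$ on $\B_{c_*}$. If $e_\infty<c_*$, then eventually $y$ has constant sign, $|y|\ge|J^*|/2$ and $s_1\le\sqrt{1+\varepsilon}$. During each recurrence of a fixed phase interval on which $m_1>0$, the coordinate $\est_1$ then moves by at least $c\mu$. So $e_\infty\gtrsim\mu$.
\end{proof}

For the rest of this section, Assumptions~\ref{a:signals}--\ref{a:growth} hold and $v\ge0$. Define the following functions of the parameter:
\begin{equation}
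Y=1+|J^*|+J-J^*,\quad G=\|\nabla J\|,\quad \ell=\sqrt{1+G},\quad S=1+\mu Y,\quad\Lambda=1+G/S\le\ell^2 .
\end{equation}

\begin{lem}\label{l:geom}
As $\|\theta\|\to\infty$, we have $Y=o(\|\theta\|^3)$ and $G\ell=o(Y)$. For each fixed $L\ge1$, uniformly in $\theta',\theta''\in\B^\theta_{L\ell(\theta)}$,
\begin{equation}\label{e:geom}
\|\nabla J(\theta')-\nabla J(\theta'')\|\le(1+\|\theta'-\theta''\|)\;o\big(G(\theta)/\ell(\theta)\big).
\end{equation}
In particular, $\nabla J$ varies by $o(G)$ and $Y$ varies by $o(Y)$ on this ball. Also $G\lesssim Y$ on $\R^n$.
\end{lem}

\begin{proof}
A step of length at most one changes $\ell$ by at most $\Omega/\ell=o(1)$. Hence $\ell=o(\|\theta\|)$, $G=o(\|\theta\|^2)$ and $Y=o(\|\theta\|^3)$. In particular, the ball recedes to infinity with $\theta$. At those of its points where the gradient norm is at most $2G(\theta)$, Assumption~\ref{a:growth} gives $\Omega=o(G(\theta)/\ell(\theta))$. Every point of the ball is reached from $\theta$ in at most $(L+1)\ell(\theta)$ steps. By induction on the steps, the gradient changes by $o(G(\theta))$ and its norm stays below $2G(\theta)$. The bound on $\Omega$ thus holds on the whole ball, which gives \eqref{e:geom}. Finally, moving a distance $L\ell$ along $-\nabla J(\theta)$ lowers $Y$ by at least $L\ell G/2$. Since $Y>0$ and $L$ is arbitrary, $G\ell=o(Y)$.
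\end{proof}

Put $u_i=g_i/s_i$. The equation for $v_i$ gives $u_i^2\le1+2\dot s_i/(\omega_vs_i)$, and in particular $\dot s_i\ge-\omega_vs_i/2$. Integrating these inequalities shows that, for fixed $\alpha>0$ and on intervals of length at most two,
\begin{equation}\label{e:var}
\Var s_i^{-\alpha}\lesssim\sup s_i^{-\alpha},\qquad
\int(1+u_i^2)\,s_i^{\pm\alpha}\,dt\lesssim\sup s_i^{\pm\alpha}.
\end{equation}
The next lemma is property P1. It needs no bound on the initial filter states.

\begin{lem}\label{l:speed}
Let $t_2-t_1\le1$. Suppose that on $[t_1,t_2]$ we have $w_i=\dot\Pi+r$ with $s_i\gtrsim\sigma$, $|\Pi|\lesssim\sigma$ and $|r|\le W$. Then
\[
|\est_i(t_2)-\est_i(t_1)|\lesssim1+(W/\sigma)^{1/3}.
\]
If $t_2-t_1=1$, the same bound holds for $|u_i(t_2)|$.
\end{lem}

\begin{proof}
Drop the index $i$. Variation of constants gives $\int_{t_1}^tg^2\lesssim s(t)^2$. The function $f=g-\omega_g\Pi+\omega_g\int_{t_1}^tg$ therefore satisfies $\int_{t_1}^tf^2\lesssim s(t)^2$, and $\dot f=\omega_gr$. For $t_1\le t'\le t$,
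\begin{equation}\label{e:cube}
|f(t)-f(t')|^3\le4|f(t)^3-f(t')^3|\le12\,\omega_gW\int_{t_1}^tf^2\lesssim Ws(t)^2 .
\end{equation}
So $F(t)=\int_{t_1}^tr$ obeys $|F|\lesssim W^{1/3}s^{2/3}$. Integration by parts gives
\[
\Big|\int_{t_1}^{t_2}\frac{\dot\Pi+\dot F}{s}\,dt\Big|
\lesssim\sigma\big(\sup s^{-1}+\Var s^{-1}\big)+W^{1/3}\big(\sup s^{-1/3}+\Var s^{-1/3}\big),
\]
and \eqref{e:var} yields the first claim. If $t_2-t_1=1$, some $t'$ has $|f(t')|\lesssim s(t_2)$. Since $g(t_2)=f(t_2)+O(s(t_2))$, the second claim follows from \eqref{e:cube}.
\end{proof}

Call a quantity \emph{controlled} if it is bounded in terms of $a$, $\omega$ and an upper bound on $\|x(t_0)\|$.

\begin{prop}\label{p:absorb}
There is a radius $R^*$, independent of $a$ and $\omega$, with the following property. For each $a\in(0,1]$ there is $\mu_0>0$ such that, for $\mu\le\mu_0$, every solution is forward complete and enters $\B_{R^*}$. The time this takes and the size of the state until then are controlled. If $m$ is reversible, $\mu_0$ does not depend on $a$.
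\end{prop}

\begin{proof}
We decrease $\mu_0$ finitely many times, and take $\mu_0\le a$ if $m$ is not reversible.

\textit{Step 1: Subexponential growth.}
Since $G\lesssim Y$, the function $Y$ changes by a bounded factor over a unit distance. Apply Lemma~\ref{l:speed} with $\Pi=0$ and $\sigma=1$ on an interval of existence $[t_1,t_2]$ of length at most one. If $\bar R$ is the maximum of $\|\est\|$ there, then for every $\xi>0$,
\[
\bar R\le\|\est(t_1)\|+Ca^{-1/3}\max_{\B_{\bar R}}Y^{1/3}\le\|\est(t_1)\|+\xi\bar R+C_{a,\xi},
\]
because $Y=o(\|\theta\|^3)$. The filters stay bounded while $\est$ does. Hence solutions are forward complete, and the state is controlled over any controlled time span. Iterating the inequality shows that, for every $\xi>0$, the quantity $e^{-\xi(t-t_0)}S(\est(t))$ is controlled uniformly in $t$.

\textit{Step 2: The ripple raises $s_i$.}
Choose a continuously differentiable $\psi$, with the period of $m_i$, such that $\psi m_i\ge0$ and $\psi m_i\not\equiv0$. For $t\ge t_0+1$, put $\Psi(t')=\psi(\omega t')\sin^2(\pi(t-t'))$. Since $w_i=g_i+\dot g_i/\omega_g$, integration by parts gives
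\[
\int_{t-1}^t\Psi w_i\lesssim\omega\Big(\int_{t-1}^tg_i^2\Big)^{1/2}\lesssim\omega s_i(t).
\]
On the other hand $y\ge cY(\est)-C$, and $\int_{t-1}^t\Psi m_i$ lies between two positive constants because $\omega\ge1/\mu_0$ is large. Thus $\mu\min_{[t-1,t]}Y(\est)\lesssim s_i(t)+\mu$. Using $s_i\ge\sqrt\varepsilon$ and $\dot s_i\ge-\omega_vs_i/2$, we obtain a constant $c_0\in(0,\sqrt\varepsilon/2]$ such that
\begin{equation}\label{e:charge}
s_i(t')\ge4c_0\min_{[t-1,t]}S(\est)\qquad\text{for all }t'\in[t,t+1].
\end{equation}
Call a time $t$ \emph{primed} if $s_i(t)\ge c_0S(\est(t))$ for all $i$. Every time with $\mu Y(\est(t))\le1$ is primed. By Step~1, the minima of $S(\est)$ over consecutive unit intervals cannot keep doubling. At the first failure, \eqref{e:charge} shows that the minimizing time in the later interval is primed. So a primed time occurs after a controlled delay.

\textit{Step 3: Priming persists.}
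Let $\delta\in(0,1/2)$ be a constant, to be fixed at the end of Step~5. Until then, implied constants do not depend on $\delta$. We claim that there is $R=R(\delta)$, independent of $a$, such that the following holds for small $\mu$. Suppose $t_1$ is primed and $\|\est(t_1)\|\ge R$, and evaluate $Y,G,\ell,S,\Lambda$ at $\est(t_1)$. Then \eqref{e:split} holds on $[t_1,t_1+1]$, and on this interval
\begin{gather}
s_i\gtrsim S,\qquad\|r-\nabla J(\est)\|\le\delta G/\ell,\qquad\mu\Lambda^{3/2}\le\delta,\label{e:far1}\\
\|\est-\est(t_1)\|\lesssim\Lambda^{1/3},\qquad
\|\nabla J(\est)-\nabla J(\est(t_1))\|\le\delta G,\qquad
|J(\est)-J(\est(t_1))|\le\delta Y.\label{e:far2}
\end{gather}

The first bound follows from $\dot s_i\ge-\omega_vs_i/2$. The third follows from $\mu\Lambda^{3/2}\lesssim\mu+G^{3/2}/Y$ and Lemma~\ref{l:geom}.

Fix $L\ge1$ and stop the solution if it leaves $\B_{L\ell}^{\est(t_1)}$. For large $R$, Lemma~\ref{l:geom} and \eqref{e:var} allow us to apply Lemma~\ref{l:split} with $\rho=1$ and with constants independent of $L$. The error in \eqref{e:split} is at most $N\xi(\est(t_1))G/\ell$, where the function $\xi$ vanishes at infinity and does not depend on $a$ or $\omega$. Choose $R$ so that $\xi\le\delta/2$ outside the interior of $\B_R$. If $m$ is reversible, this gives the second bound in \eqref{e:far1}. Otherwise $N\le1+\min\{1,\mu Y\}/a$. For the given $a$, we have $\xi/a\le\delta/2$ outside some ball, and $\mu Y\le a$ inside that ball once $\mu$ is small. So again $N\xi\le\delta$.

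Lemma~\ref{l:speed}, with $\sigma=S$ and $W\lesssim G$, now bounds the displacement by $C_1\Lambda^{1/3}\le C_1\ell$, where $C_1$ does not depend on $L$. Taking $L>C_1$ shows that the solution is never stopped. Lemma~\ref{l:geom} gives the rest of \eqref{e:far2}, and the claim is proved. By \eqref{e:charge} and \eqref{e:far2}, the time $t_1+1$ is primed.

If instead $\|\est(t_1)\|<R$, apply the claim from the first time, if any, at which $\|\est\|=R$. That time is primed for small $\mu$. Hence $\est$ stays in a fixed ball $\B_{R'}$ during $[t_1,t_1+1]$. We take $\mu$ so small that $\mu Y\le1$ on $\B_{R'}$, and then $t_1+1$ is primed in this case too.

\textit{Step 4: The filters during a long excursion.}
Shift time so that $0$ is a primed time at which the state is controlled. This only changes the phase of the signals. Suppose $\|\est\|\ge R$ on $[0,j+1]$ for an integer $j\ge2$. In Steps~4 and 5, evaluate $Y,G,\ell,S,\Lambda$ at $\est(j)$, and put
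\[
\gamma=\nabla J(\est(j)),\qquad\Pi=\mu J(\est(j))M(\omega t),\qquad
\lambda=\tfrac14\min\{\omega_g,\omega_v\},\qquad E(t)=e^{\lambda(j-t)} .
\]
For small $\delta$, \eqref{e:far2} shows that each of the functions $Y,G,S,\Lambda$ changes along the solution by a factor of at most $e^{\lambda/4}$ between consecutive integer times. Summing over unit intervals gives $|J(\est)-J(\est(j))|\lesssim G\Lambda^{1/3}E$ and $\|\nabla J(\est)-\gamma\|\lesssim\delta GE$. Join the functions $\zeta$ of \eqref{e:split} continuously by adding constants, working backwards from $j$. Absorb $\mu M\,(J(\est)-J(\est(j)))$ into $\zeta$. On $[0,j+1]$ we obtain
\begin{equation}\label{e:frozen}
w=\dot\Pi+\dot\zeta+r,\qquad\|\zeta\|\lesssim\mu G\Lambda^{1/3}E\le\delta GE,\qquad\|r-\gamma\|\lesssim\delta GE .
\end{equation}

Fix a component, drop its index, and put $H=T_i/\omega\lesssim\mu$. We may assume $H\le1$. Let $(g^\circ,v^\circ)$ be the periodic response of the two filters to the input $\dot\Pi$. By Assumption~\ref{a:half} and uniqueness of the periodic response,
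\begin{equation}\label{e:sym}
\Pi(t-H)=-\Pi(t),\qquad g^\circ(t-H)=-g^\circ(t),\qquad v^\circ(t-H)=v^\circ(t).
\end{equation}
The function $g^\circ-\omega_g\Pi$ is a low-pass filtered version of $-\omega_g\Pi$, so it and its derivative are $O(S)$. By \eqref{e:sym} it vanishes somewhere in every interval of length $H$. Therefore
\begin{equation}\label{e:ref}
|\Pi|+|g^\circ|+\sqrt{v^\circ}\lesssim S,\qquad|g^\circ-\omega_g\Pi|\lesssim\mu S .
\end{equation}
The deviations $b=g-g^\circ$ and $\nu=v-v^\circ$ satisfy
\begin{equation}\label{e:dev}
\ddt(b-\omega_g\zeta)=\omega_g(r-b),\qquad\dot\nu=\omega_v(2g^\circ b+b^2-\nu).
\end{equation}
We have $G\ge G(\est(0))e^{-\lambda j/4}$ and $S\le S(\est(0))e^{\lambda j/4}$, and $1/G(\est(0))$ is controlled by Assumption~\ref{a:cost}. So there is a controlled $j_0\ge2$ such that
\[
|g(0)|+\sqrt{v(0)}+S+G\le\delta GE(0)\qquad\text{whenever }j\ge j_0 .
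\]
For such $j$, variation of constants in \eqref{e:dev} gives first $|b-\gamma|\lesssim\delta GE$ and then $|\nu|\lesssim G(G+S)E^2$. Consequently, on $[j-1,j+1]$,
\begin{equation}\label{e:settled}
|b-\gamma|\lesssim\delta G,\qquad|\dot\nu|\lesssim G(G+S),\qquad S\lesssim s\lesssim G+S,\qquad|u|\lesssim\Lambda^{1/3}.
\end{equation}
The last bound is Lemma~\ref{l:speed} applied to \eqref{e:frozen} on $[t-1,t]$, where $|\zeta|\lesssim\mu\Lambda^{4/3}S\le S$.

\textit{Step 5: Descent.}
Put $\kappa=G/(G+S)$, so that $G/S=\kappa\Lambda$. We shall see that the useful drift has order $\kappa$, which can tend to zero at infinity. All errors must therefore be small relative to $\kappa$.

For $t\in[j,j+1]$ and any function $h$, write $\Delta h=h(t)-h(t-H)$. By \eqref{e:settled}, $H|\dot s|/s\lesssim\mu\Lambda^{2/3}\le1$, so $s$ changes by a bounded factor on $[t-H,t]$. We claim that
\begin{equation}\label{e:diff}
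\sup_{[j-1,j+1]}|\zeta|\lesssim\delta\kappa S,\qquad|\Delta b|\lesssim\delta\kappa S,\qquad|\Delta v|\lesssim\delta\kappa s^2 .
\end{equation}
By \eqref{e:frozen} and \eqref{e:dev}, the first two quantities are $O(\mu G\Lambda^{1/3})=O(\mu\Lambda^{4/3}\kappa S)$, and \eqref{e:far1} applies. If $G\le S$, then $|\Delta v|=|\Delta\nu|\lesssim\mu GS\lesssim\mu\kappa S^2$. If $G>S$, then $\kappa>1/2$, and $|\dot v|\lesssim\Lambda^{2/3}s^2$ gives $|\Delta v|\lesssim\mu\Lambda^{2/3}s^2$. This proves \eqref{e:diff}.

Let $\varphi=\omega_v\big((g^\circ)^2+b^2-v\big)/(2s^3)$, so that $-\ddt s^{-1}=\varphi+\omega_vg^\circ b/s^3$. Then \eqref{e:frozen} gives the identity
\begin{equation}\label{e:identity}
\frac ws=\ddt\frac{\Pi}{s}+\Pi\varphi+\Big(\ddt\frac\zeta s-\zeta\ddt\frac1s\Big)
+\frac1s\Big(r+\frac{\omega_v\Pi g^\circ}{s^2}\,b\Big).
\end{equation}
Since $|b|\lesssim(1+|u|)s$, equations \eqref{e:sym} and \eqref{e:diff} imply
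\[
|\Delta(s^{-1})|\lesssim\delta\kappa/s,\qquad|\Delta\varphi|\lesssim\delta\kappa(1+u^2)/s .
\]
Add the integrals of \eqref{e:identity} over $[j,t]$ and over $[j-H,t-H]$. The four terms contribute as follows.
\begin{itemize}
\item By \eqref{e:sym}, the first gives $[\Pi\,\Delta(s^{-1})]_j^t=O(\delta\kappa)$.
\item The second gives $\int_j^t\Pi\,\Delta\varphi$, which is $O(\delta\kappa)$ by \eqref{e:var}.
\item The third gives $O(\delta\kappa)$ by \eqref{e:var} and \eqref{e:diff}.
\item The fourth term is $O(G/S)$, so shifting its interval of integration by $H$ costs $O(\mu\kappa\Lambda)=O(\delta\kappa)$. By \eqref{e:ref}, replacing $\Pi$ by $g^\circ/\omega_g$ in it has the same cost.
\end{itemize}

Restore the indices and define $X_i(t)=\frac12\big(\est_i(t)+\est_i(t-T_i/\omega)\big)$, which does not depend on $j$. We have shown that $X=z+O(\delta\kappa)$ on $[j,j+1]$, where
\begin{equation}\label{e:z}
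z(j)=X(j),\qquad\dot z_i=-k\,\frac{r_i+\chi_ib_i}{s_i},\qquad
0\le\chi_i=\frac{\omega_v(g_i^\circ)^2}{\omega_gs_i^2}\lesssim1 .
\end{equation}
The term $\chi_ib_i$ is the momentum term of P3.

The speed of $\est$ is $O(\omega)$, so $\|X-\est\|+\|z-\est\|\lesssim1$. Put $f=\nabla J(z)$. After enlarging $R$ if necessary, \eqref{e:geom}, \eqref{e:far1} and \eqref{e:settled} give
\[
\|f-r\|\lesssim\delta G/\ell,\qquad\|f-\gamma\|+\|f-b\|\lesssim\delta G .
\]
If $f_ib_i\ge0$, the momentum term does not increase $J(z)$. Otherwise $|b_i|\le|b_i-f_i|\lesssim\delta G$, and $-\chi_if_ib_i\le f_i^2/4+\chi_i^2b_i^2$. In both cases,
\[
-\frac{f_i(r_i+\chi_ib_i)}{s_i}\le-\frac{f_i^2}{4s_i}+\frac{(r_i-f_i)^2}{2s_i}+C(\delta G)^{1/2}\frac{|b_i|^{3/2}}{s_i}.
\]
For small $\delta$, we have $\sum_if_i^2/s_i\gtrsim G^2/(G+S)=G\kappa$. The middle term is $O(\delta^2G\kappa)$, because $\ell^2S\ge G+S$. For the last term we use
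\[
\int_j^{j+1}\frac{|b_i|^{3/2}}{s_i}\,dt\lesssim G^{1/2}\kappa .
\]
If $G\le S$, this follows from $|b_i|\lesssim G$ and $s_i\gtrsim S$. If $G>S$, it follows from $|b_i|^{3/2}/s_i\lesssim(1+u_i^2)s_i^{1/2}$, \eqref{e:var} and $s_i\lesssim G$.

Now integrate $\ddt J(z)$ and use $J(X(j+1))=J(z(j+1))+O(\delta G\kappa)$. The result is
\begin{equation}\label{e:descent}
J(X(j+1))\le J(X(j))-(c-C\sqrt\delta)\frac{G^2}{G+S}.
\end{equation}
Fix $\delta$ small enough for the preceding estimates and with $C\sqrt\delta\le c/2$. This fixes $R$, and then $\mu_0$.

Inequality \eqref{e:descent} holds for all $j\ge j_0$ as long as the excursion lasts. It keeps $\est(j)$ in a compact set of controlled size on which $\|\theta\|\ge R$. There $G^2/(G+S)$ has a positive minimum. Since $J\ge J^*$, the excursion ends after a controlled time.

\textit{Step 6: Return of the filters.}
Let $0$ be the primed time found in Step~2. All later integers are primed. Applying Step~5 from any of them gives a time $t_*$, as late as we wish, with $\|\est(t_*)\|\le R$. By Step~3, over a unit interval either $Y(\est)$ changes by a factor of at most $e^{\lambda}$, or $\est$ stays in $\B_{R'}$. Hence $Y(\est(t))\lesssim e^{\lambda(t_*-t)}$ on $[0,t_*]$.

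On each unit interval, \eqref{e:split} writes $w$ as the derivative of an $O(Y(\est))$ function plus an $O(Y(\est))$ function. For the intervals spent in $\B_{R'}$, this uses Lemma~\ref{l:split} with $Y=G=1$ and $N\le2$. Variation of constants gives
\[
\|g(t)\|\lesssim e^{\lambda(t_*-t)}+e^{-\omega_gt}\|g(0)\|,\qquad
\|v(t_*)\|\lesssim1+e^{-\lambda t_*}\big(\|v(0)\|+\|g(0)\|^2\big).
\]
For a sufficiently late but controlled $t_*$, we conclude that $\|x(t_*)\|\le R^*$, with $R^*$ independent of $a$, $\omega$ and the solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:global}]
Given a final radius $c_2$, apply the proof of Theorem~\ref{t:semi}(a) with the initial ball $\B_{R^*}$. It requires $\eta$ small, and also $\mu\le a$ if $m$ is not reversible. If moreover $\mu\le\mu_0$, Proposition~\ref{p:absorb} brings every solution into $\B_{R^*}$ with controlled delay and overshoot. In general, these requirements are met by taking $a$ small and then $\omega$ large. For reversible $m$, they are met by taking $\eta$ small.
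\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fixed}]
If $a>1$, the variables $(\est/a,a^2v,ag)$ satisfy \eqref{e:esc} with amplitude one, cost $J(a\,\cdot)$, and $(k/a,a^2\varepsilon)$ in place of $(k,\varepsilon)$. Lemma~\ref{l:geom} shows that Assumption~\ref{a:growth} is preserved. So we may take $a\le1$. The vector field is almost periodic in $\omega t$ and locally Lipschitz uniformly in time. For such fields, GAS of the average system implies sGPUAS with respect to $\omega^{-1}$ \cite{teel}. Apply this on $\B_{R^*}$, and take $\omega$ large enough for Proposition~\ref{p:absorb}.
\end{proof}

\section{Examples}

\subsection{Quadratic Example}

Let $J=J^*+\frac12\theta^\top Q\theta$ with $Q$ positive definite. The average of $w$ is $Q(\est-\theta_a)$ for a constant $\theta_a$. The average system is thus the model-based system of a shifted quadratic, and Theorem~\ref{t:fixed} applies in every dimension and at every amplitude.

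In contrast, consider the GESC $\ddt\est=-kw$ on a time interval where $m_1(\omega t)\le-c$. For large $\est_1$ it satisfies $\ddt\est_1\ge c'\est_1^2$, so it has finite escape times for every tuning. Global stability is therefore a result of the RMSprop normalization.

The quadratic also shows that the global result fails for the full signal class of \cite{source}.

\begin{prop}
Let $n=1$, $J=\theta^2$, $p=\sin\tau$ and $m=2\sin\tau+\sin2\tau$, so that all assumptions except Assumption~\ref{a:half} hold. For $a\le1$ and all sufficiently small $\mu$, system \eqref{e:esc} has an unbounded solution.
\end{prop}

\begin{proof}
With $\beta=\omega_v/(2\omega_g)$, direct differentiation gives
\begin{equation}\label{e:skew}
\ddt\Big(\est+\frac{ku}{\omega_g}\Big)=-k\Big[\Big(1-\frac{\beta v}{s^2}\Big)u+\beta u^3\Big].
\end{equation}
Write $\langle\cdot\rangle$ for the mean. Here $M=-2\cos\tau-\frac12\cos2\tau$ has $\langle M\rangle=0$ and $\langle M^3\rangle=-3/2$. Let $(g^1,v^1)$ be the periodic response of the filters to $m(\omega t)/a$. Then
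\[
g^1=\omega_g\mu\big(M+O(\omega^{-1})\big),\qquad v^1=(\omega_g\mu)^2\big(\langle M^2\rangle+O(\omega^{-1})\big).
\]
Start from a large $\est(0)$ with $g(0)=y(0)g^1(0)$ and $v(0)=y(0)^2v^1(0)$. This amounts to setting $y(t)=y(0)$ for $t<0$. Time $0$ is primed if the constant $c_0$ is taken small enough.

Steps~1--3 do not use Assumption~\ref{a:half}. While $\est\ge R_1$, the displacement bound in \eqref{e:far2} therefore gives $|\ln(y(t)/y(t'))|\le\xi(1+|t-t'|)$, where $\xi\to0$ as $R_1\to\infty$. For fixed $a$ and $\omega$, variation of constants then shows that $g/y-g^1$ and $v/y^2-v^1$ tend to zero uniformly as $R_1\to\infty$. So, taking $\omega$ and then $R_1$ large, $u$ is uniformly close to $M/\langle M^2\rangle^{1/2}$ and $v/s^2$ is uniformly close to one. The right side of \eqref{e:skew} is then bounded, and its integral over each unit interval exceeds a positive constant. If $\est(0)-R_1$ is large, $\est$ stays above $R_1$ and tends to infinity.
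\end{proof}

\subsection{Strictly Convex Example}

Consider $J=(1+\|\theta\|^2)^{q/2}$, which is strictly convex for $q\ge1$. At infinity $G$ has order $\|\theta\|^{q-1}$ and $\Omega\lesssim\|\theta\|^{q-2}$. Theorem~\ref{t:global} therefore applies for $0<q<3$. The next result shows that the threshold is sharp.

\begin{prop}
Let Assumptions~\ref{a:signals} and \ref{a:cost} hold, and suppose $J\ge c\|\theta\|^q$ for large $\|\theta\|$, with $q>3$. For every $a,\omega>0$, some solution of \eqref{e:esc} with $v(t_0)=g(t_0)=0$ escapes in finite time.
\end{prop}

\begin{proof}
In this proof, constants may depend on $a$ and $\omega$. Choose an interval $[t_0,t_0+h]$ on which $m_1(\omega t)\le-c$, and let $\est_1(t_0)=R$ be large. While the solution exists in this interval and $v_1\le\varepsilon$,
\[
\ddt\est_1\gtrsim\est_1^{\,q},\qquad
|g_1|\le\omega_g\int|w_1|\,dt\lesssim\est_1,\qquad
v_1\le\omega_v\int g_1^2\,dt\lesssim\int_R^\infty\xi^{2-q}\,d\xi .
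\]
For large $R$ the last bound is below $\varepsilon$, so the condition $v_1\le\varepsilon$ persists. The first inequality then limits the lifetime of the solution to $O(R^{1-q})<h$.
\end{proof}

In particular, no tuning makes the RMSpESC global on the quartic $\theta_1^4+(\theta_1+\theta_2)^4$ studied in \cite{source}. Theorem~\ref{t:semi}(a) still applies to that cost.

\subsection{Nonconvex Example}

The cost $J=\ln(1+\|\theta\|^2)$ has $G$ of order $\|\theta\|^{-1}$ and $\Omega\lesssim\|\theta\|^{-2}$ at infinity. Theorem~\ref{t:global} applies although the gradient vanishes there. This cost and the powers $2<q<3$ above lie outside the assumptions of \cite{abdelgalil}, which require a bounded Hessian and a gradient bounded away from zero at infinity. Conversely, \cite{abdelgalil} admits some costs with bounded gradient that violate Assumption~\ref{a:growth}.

\section{Conclusions}

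With commensurate sinusoidal dithers, the RMSpESC needs only the one small parameter $a+1/(a\omega)$. On the subcubic costs of Assumption~\ref{a:growth}, it is globally practically stable for all dithers of the form \eqref{e:sin}, whereas the GESC already fails on quadratics. Growth of any order above three, or an asymmetric demodulation signal, can destroy this property. Exactly cubic growth and transient bounds that are uniform in the tuning are not settled here.

\appendices
\section{Practical Stability Definitions}

The phrase ``for small parameters'' has one of three meanings. With respect to $(a,\omega^{-1})$, it means for all $a<a^*$ and all $\omega>\omega^*(a)$. With respect to $\eta$, it means for all pairs with $a+1/(a\omega)<\eta^*$. With respect to $\omega^{-1}$, it means for all $\omega>\omega^*$ at the given $a$. Below, $x$ is measured from the point in question, and all constants are independent of $t_0$.

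\begin{defn}[sGPUAS]
The system is semiglobally practically uniformly asymptotically stable if the following hold.
\begin{enumerate}
\item For every $c_2>0$ there is $c_1>0$ such that, for small parameters, $\|x(t_0)\|\le c_1$ implies $\|x(t)\|\le c_2$ for all $t\ge t_0$.
\item For every $c_1>0$ there is $c_2>0$ such that the same implication holds for small parameters.
\item For all $c_1,c_2>0$ there is $T$ such that, for small parameters, $\|x(t_0)\|\le c_1$ implies $\|x(t)\|\le c_2$ for all $t\ge t_0+T$.
\end{enumerate}
\end{defn}

\begin{defn}[GPUAS]
The system is globally practically uniformly asymptotically stable if it is sGPUAS and, for every $c_2>0$, the following holds for small parameters. For every $c_1>0$ there are $c_3$ and $T$ such that each solution with $\|x(t_0)\|\le c_1$ and $v(t_0)\ge0$ is forward complete and satisfies
\[
\|x(t)\|\le c_3\quad\text{for }t\ge t_0,\qquad\|x(t)\|\le c_2\quad\text{for }t\ge t_0+T .
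\]
The parameter thresholds do not depend on $c_1$. The numbers $c_3$ and $T$ may depend on $a$ and $\omega$.
\end{defn}

\end{document}
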